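# The worst-case revenue of a battery with carried-over charge and a lifetime degradation budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online revenue maximization for a battery whose state of charge carries over between rounds and whose total degradation is limited to $B$ full cycles. Requests are adversarial and convex, energy has marginal value in $[0,1]$, and a cycle of depth $\delta$ causes convex degradation $\Phi(\delta)$. Without forecasts, no finite competitive ratio is possible. We show that a horizon-independent revenue guarantee nevertheless exists exactly when $1/\Phi'$ satisfies an averaging condition. Under that condition, let $I=\int_0^1 d\delta/\Phi'(\delta)$ and let $hB$ be the offline optimum. For all $h$ up to an explicit threshold, one deterministic algorithm earns $(\sqrt I-\sqrt{I-h})^2B-O(\sqrt{B\log B})$ without knowing $h$. On long horizons no randomized algorithm improves the leading term, even with a perfect forecast of fixed length. For pure arbitrage with power-law $\Phi$, we also determine when such a forecast makes a guarantee possible.

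## I. Introduction

A battery earns revenue by moving energy through time, and wears out as it does so. Umenberger and Osguthorpe Rasmussen [1] cast this tradeoff as online resource allocation, with state of health as the resource, and asked what can be guaranteed when prices are unknown or adversarial. In their analysis, accumulated degradation is the only link between rounds. In effect, both the algorithm and the benchmark return the state of charge (SoC) to a prescribed level after every round. They leave the removal of this restriction open.

The restriction hides the basic risk of storage, which is paying for energy before knowing whether it can be sold at a profit. Once that risk is present, no algorithm without forecasts has a finite asymptotic competitive ratio (Proposition 1).

We show that the worst-case question still has an exact answer, although the answer is not a ratio. In the simplest case, prices lie in $[0,1]$ and degradation is proportional to throughput. Suppose a clairvoyant operator earns $h\le 3/4$ per unit of degradation budget. Then, for large budgets, an operator with no forecast can be sure of $(1-\sqrt{1-h})^2$ per unit, and on long horizons can be sure of no more.

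### A. Contributions

Throughout, requests are convex, energy has bounded marginal value, and cycle aging is a convex function $\Phi$ of depth (Assumptions 1–3).

1. When a constant $\Lambda$ determined by $\Phi$ is finite, we give a deterministic algorithm that earns $B\,\Psi(h)-O(\sqrt{B\log B})$, where $\Psi(h)=(\sqrt I-\sqrt{I-h})^2$. This holds for all $h=\mathsf{OPT}/B$ up to an explicit $\bar h$ (Theorem 1). The algorithm knows neither $h$ nor the horizon, and the benchmark may carry charge freely.
2. We prove that $\Psi$ is optimal on long horizons. The bound covers randomized algorithms that know $h$ and see any fixed number of future prices (Theorem 2).
3. We prove that $\Lambda<\infty$ is necessary for any horizon-independent guarantee without forecasts (Theorem 3).
4. For pure arbitrage with $\Phi(\delta)=\delta^\beta$, we show that no fixed forecast length gives a guarantee when $\beta=2$. When $\beta>2$ and $h$ is known, a one-round forecast secures a constant fraction of $hB$ (Theorem 4).

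We do not determine the optimal guarantee for $h>\bar h$. For power laws with $1\le\beta<2$, the threshold $\bar h$ exceeds $1/2$.

### B. Organization

The model is set out in §II and earlier work is discussed in §III. The algorithm and its optimality are the subject of §IV, and forecasts are treated in §V. Proofs are in the appendices.

## II. Preliminaries

### A. Online resource allocation with storage

There are $T$ rounds, a degradation budget $B$, and an initially empty store of unit capacity. In round $t$ the agent sees a request $(f_t,b_t,u_t,\mathcal X_t)$ and chooses $x_t\in\mathcal X_t$. It earns $f_t(x_t)$, which may be negative, incurs degradation $b_t(x_t)$, and withdraws net energy $u_t(x_t)$.

Moving the SoC causes further degradation, which we describe by the continuum version of the segment model of Xu et al. [3]. The store consists of slices $\delta\in[0,1]$. The agent chooses measurable fill levels $e_t(\delta)\in[0,1]$, with $e_0=0$. The SoC $s_t$ and the cycle degradation $c_t$ satisfy
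$$
s_t=\int_0^1 e_t(\delta)\,d\delta=s_{t-1}-u_t(x_t),\qquad
c_t=\int_0^1\varphi(\delta)\,\big(e_{t-1}(\delta)-e_t(\delta)\big)^+d\delta,
$$
where $\varphi=\Phi'$. Cycling the cheapest $d$ units of capacity therefore costs $\Phi(d)$. A plan is feasible if $\sum_t\big(b_t(x_t)+c_t\big)\le B$.

**Assumption 1 (Convex requests).** The set $\mathcal X_t$ is a compact convex subset of Euclidean space containing $0$. The function $f_t$ is continuous and concave, $b_t\ge0$ is continuous and convex, and $u_t$ is linear. Moreover $f_t(0)=b_t(0)=0$, and $f_t\le\bar f$ for a known $\bar f\ge1$.

**Assumption 2 (Energy is worth between 0 and 1).** For every $\mu\ge0$, the problem
$$
\max_{x\in\mathcal X_t}\ f_t(x)-\mu\, b_t(x)-p\,u_t(x)\tag{1}
$$
has a solution with $u_t(x)\ge0$ when $p=0$, and a solution with $u_t(x)\le0$ when $p=1$.

**Assumption 3 (Stress function).** The function $\Phi$ is convex and continuously differentiable on $[0,1]$, with $\Phi(0)=0$, $\Phi(1)=1$, and $\varphi>0$ on $(0,1]$.

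### B. Application to battery operation

A round is a dispatch interval. Pure arbitrage corresponds to a *price request*: $\mathcal X_t=[-1,1]$, $u_t(x)=x$, $b_t=0$ and $f_t(x)=p_tx$ with $p_t\in[0,1]$.

More generally, Assumption 2 holds whenever $u_t(x)=x$ and $f_t$ is nondecreasing and 1-Lipschitz. This allows time-varying power limits, conversion losses, price impact and current-dependent wear. It also holds when $u_t=0$, which is the uncoupled case. The slice model reproduces rainflow cycle counting when the cheapest slices are used first [3], but our proofs use only the definition above.

*Limitations of the model.* Unlike [1], we assume convex requests. Convexity is used only to show that a clearing price exists. Calendar aging over the whole horizon is assumed to have been deducted from $B$, so early retirement is not modelled. Temperature is not a state variable.

### C. Offline solution and dual problem

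Let $\mathsf{OPT}$ be the supremum of $\sum_tf_t(x_t)$ over feasible plans. For prices $p_1,\dots,p_T\in[0,1]$ and $w,\mu\ge0$, define
$$
V(w)=\max_{k\ge0}\ \max_{i_1<j_1<\dots<i_k<j_k}\ \sum_{a=1}^k(p_{j_a}-p_{i_a}-w),\qquad
Q(\mu)=\int_0^1V\big(\mu\varphi(\delta)\big)\,d\delta .
$$
Thus $V(w)$ is the best hindsight profit from trading one unit when each sale incurs a fee $w$.

**Lemma 1.** *The supremum of $\sum_t[p_t(s_{t-1}-s_t)-\mu c_t]$ over all fill levels is $Q(\mu)$. For price requests, $\mathsf{OPT}=\inf_{\mu\ge0}\{\mu B+Q(\mu)\}$.*

As in [1], the multiplier $\mu$ is the opportunity cost of degradation.

### D. Measures of performance

Write $\mathsf{ALG}$ for the revenue of an online algorithm. A randomized algorithm must be feasible for every outcome of its coins, and the requests are fixed before the coins are tossed.

With $B=\rho T$, an algorithm is asymptotically $\alpha$-competitive if $\mathsf{OPT}-\alpha\,\mathbb E[\mathsf{ALG}]\le o(T)$ uniformly over requests [1], [2]. Carried-over charge makes this unattainable.

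**Proposition 1.** *For every $\rho>0$ and finite $\alpha\ge1$, no online algorithm without forecasts is asymptotically $\alpha$-competitive, even on price requests.*

We therefore ask how the achievable revenue depends on the size of the optimum. An algorithm has *lookahead* $\ell$ if in round $t$ it also sees requests $t+1,\dots,t+\ell$.

**Definition 1.** For $h>0$, let $\mathsf{Val}_\ell(h)$ be the supremum of all $a\ge0$ with the following property. For all sufficiently large $B$ and every $T$, some algorithm with lookahead $\ell$ has $\mathbb E[\mathsf{ALG}]\ge aB$ on every sequence of price requests with $\mathsf{OPT}\ge hB$.

The algorithm in this definition may be randomized and may know $h$, $B$ and $T$.

## III. Related work

### A. Degradation-aware battery operation

The closest work is [1], which adapts the dual mirror descent method of Balseiro, Lu and Mirrokni [2]. Neither analysis includes a storage state. Xu et al. [3] optimize against known prices. Shi et al. [4] bound the optimality gap of a threshold policy for following a regulation signal. In both [3] and [4] the cost of degradation is given, whereas here it arises from a lifetime budget and depends on future requests.

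### B. Online trading

Fung [5] studies two-way trading with a bounded number of trades and reinvested wealth, where the competitive ratio is exponential in that number. Correa et al. [6] study stochastic prices. Azar et al. [7] obtain logarithmic ratios for trading with bounded inventory against a benchmark that pays inflated purchase prices, and show that the inflation is necessary. Our benchmark faces the same requests and budget as the algorithm.

Trading on a ladder of prices is analyzed by Chakraborty and Kearns [8]. Abernethy and Kale [9] combine fixed-spread strategies by online learning and compete with the best spread. We use the same basic strategy and the same idea for combining strategies.

### C. Hysteresis and path variation

The function $V$ is the upward truncated variation. Its relation to the play operator of hysteresis theory (Lemma 3 below) is known [10], [11].

Vovk [12], following Bruneau and Stricker, mixes Doob's upcrossing strategies across scales to bound the variation of a price path by trading gains, up to constant factors. The exponent 2 in §V reflects the critical exponent in Lépingle's theorem on martingale variation [13]. Those results place no budget on trading. The new ingredients here are a mixture with the exact constant, a bound on its degradation, and a rule that attains the optimal guarantee for all $h\le\bar h$ from one budget.

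## IV. Robust algorithm

### A. Additional notation

The stress function enters through two numbers,
$$
I=\int_0^1\frac{d\delta}{\varphi(\delta)},\qquad
\Lambda=\sup_{0<d\le1}\ \frac{\varphi(d)}{d}\int_0^d\frac{d\delta}{\varphi(\delta)} .
$$
Finiteness of $\Lambda$ is Muckenhoupt's $A_1$ condition for the weight $1/\varphi$. It holds whenever $\varphi(0)>0$. Since $\int_0^1\varphi=1$, we have $\Lambda\ge\varphi(1)I\ge I\ge1$. When the relevant constants are finite, set
$$
\Psi(h)=\big(\sqrt I-\sqrt{I-h}\big)^2,\qquad \bar\mu=\frac{I}{2\Lambda},\qquad \bar h=2\bar\mu-\frac{\bar\mu^2}{I}.
$$
On $[0,I]$, the function $\Psi$ is the inverse of $a\mapsto2\sqrt{Ia}-a$, and $\Psi(h)\ge h^2/(4I)$. For $\Phi(\delta)=\delta^\beta$ with $1\le\beta<2$,
$$
I=\frac1{\beta(2-\beta)},\qquad \Lambda=\frac1{2-\beta},\qquad \bar h=\frac{2+\beta}{4\beta}.
$$

### B. Hysteresis policies

Given prices $p_t\in[0,1]$ and a width $w\in[0,1]$, let $z_0(w)=1-w$. Let $z_t(w)$ be the projection of $z_{t-1}(w)$ onto $[p_t-w,p_t]$. This is the play operator. By induction, $z_t(w)\in[0,1-w]$, and $z_t$ is continuous and piecewise linear in $w$ with slopes $0$ and $-1$. Put $\sigma_t=-z_t'\in\{0,1\}$, taking one-sided derivatives at breakpoints.

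Holding $1-w-z_t(w)$ units of energy has a simple meaning. For each $a\in[0,1-w]$, an infinitesimal unit is bought when the price falls to $a$ and sold when it rises to $a+w$.

Assume $\Lambda<\infty$ and fix $\mu\in(0,\bar\mu]$. Define
$$
w_\delta=\mu\varphi(\delta),\qquad K=\frac I\mu-1,\qquad D(v)=\frac1K\int_0^1\frac{(v-w_\delta)^+}{w_\delta}\,d\delta .
$$
Then $w_\delta\le1/2$ and $K\ge2\Lambda-1\ge\Lambda$. The function $D$ is continuous and convex, strictly increasing where positive, and satisfies $D(0)=0$ and $D(1)=1$.

The *hysteresis policy* with parameter $\mu$ uses the following fill levels and books the following profit:
$$
e_t(D(v))=1-\sigma_t(v)\quad\text{where }D(v)>0,\qquad
g_t=\frac1K\int_0^1\big(z_t(w_\delta)-z_{t-1}(w_\delta)\big)^+d\delta .
$$

**Lemma 2.** *On every price sequence, this policy satisfies:*

- *(a) $g_t\in[0,1]$ and $\sum_tg_t=Q(\mu)/K$;*
- *(b) $p_t(s_{t-1}-s_t)\ge g_t+W_{t-1}-W_t$ for some $W_t\in[0,1]$ with $W_0=0$;*
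- *(c) $c_t\le\Lambda g_t/\mu$.*

So the policy collects a fraction $1/K$ of $Q(\mu)$, and books at least $\mu/\Lambda$ per unit of degradation.

### C. A robust algorithm

The appropriate $\mu$ is unknown. Algorithm 1 therefore mixes a grid of hysteresis policies by multiplicative weights [14]. It discards those with small $\mu$ as profit accumulates, in the spirit of the rising thresholds used for online knapsack [15]. For $B\ge2$, let
$$
\eta=\sqrt{\frac{\ln B}{B}},\qquad J=\lceil1/\eta\rceil,\qquad
B'=B-\frac{\Lambda(\bar f+2)J(1+\ln J)}{\bar\mu}-\eta B-J .
$$
For $0\le j\le J$, put $\mu_j=j\bar\mu/J$ and $A_j=B'\mu_j^2/I$. A superscript $j$ refers to the hysteresis policy with parameter $\mu_j$, simulated on the internal prices $p_t$ that the algorithm generates. We write $s_t^j(p)$ for its SoC if $p_t=p$.

**Algorithm 1 (Robust algorithm).** Start with $G_0=0$ and weights $\omega_j=1$. In each round $t$:

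1. Let $\mathcal J_t=\{j\in\{1,\dots,J\}:G_{t-1}<A_j\}$. If this set is empty, do nothing in all remaining rounds.
2. Set $\hat\mu_t=\min_{j\in\mathcal J_t}\mu_j$. Let $q_t$ be the probability vector on $\mathcal J_t$ proportional to the weights.
3. Find $p_t\in[0,1]$ and a solution $x_t$ of (1) with $(\mu,p)=(\hat\mu_t,p_t)$ such that
$$u_t(x_t)=s_{t-1}-\sum_jq_{t,j}\,s_t^j(p_t).$$
4. Play $x_t$, with fill levels $e_t=\sum_jq_{t,j}e_t^j$.
5. Set $\hat g_t=\sum_jq_{t,j}g_t^j$, $\ y_t=f_t(x_t)-p_tu_t(x_t)$, and $G_t=G_{t-1}+\hat g_t+y_t$.
6. Update $\omega_j\leftarrow\omega_j(1+\eta g_t^j)$ for every $j$.

Step 3 clears a monotone bid curve against the request, which is a one-dimensional search.

**Remark 1.** The opportunity cost $\hat\mu_t$ is approximately $\sqrt{I\,G_{t-1}/B}$. It grows as the square root of accumulated profit, whereas the estimate in [1] is built on the ratio of accumulated revenue to accumulated degradation.

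### D. Adversarial request model

**Theorem 1 (Revenue guarantee).** *Suppose Assumptions 1–3 hold and $\Lambda<\infty$. For every $B\ge2$, every $T$ and every request sequence, Algorithm 1 is well defined and feasible, and*
$$
\mathsf{ALG}\ \ge\ B\,\Psi\big(\min\{\mathsf{OPT}/B,\ \bar h\}\big)-C\sqrt{B\ln B},
$$
*where $C$ depends only on $\Phi$ and $\bar f$.*

The proof is in Appendix I and rests on two calculations.

For revenue, suppose $\mathsf{OPT}=hB$ with $h=2\mu-\mu^2/I$. On price requests, Lemmas 1 and 2 show that policy $\mu$ books at least $(h-\mu)B/K=B\mu^2/I=B\Psi(h)$. The algorithm either keeps pace with this policy or discards it after reaching nearly that profit.

For feasibility, raising $\hat\mu$ by $d\mu$ requires profit $2B\mu\,d\mu/I$. By Lemma 2(c), this costs at most $2\Lambda B\,d\mu/I$ of degradation. The budget therefore lasts until $\hat\mu=\bar\mu$.

### E. Optimality

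**Theorem 2 (Matching upper bound).** *Under Assumption 3, if $I<\infty$, then $\mathsf{Val}_\ell(h)\le\Psi(h)$ for all $0<h<I$ and every fixed $\ell\ge0$.*

**Theorem 3 (Necessity).** *Under Assumption 3, if $\Lambda=\infty$, then $\mathsf{Val}_0(h)=0$ for all $h>0$.*

Both proofs, in Appendix II, use a fine reflected random walk. Over $M$ round trips across $[0,1]$, an algorithm without lookahead earns at most $M$ in expectation. In hindsight, however, $V(w)\approx M(1/w-1)$, so $Q(\mu)\approx KM$. One price process thus makes the fraction $1/K$ tight for every $\mu$.

The hard instances have $T=O(B)$. Hence, to any fixed accuracy, the bounds also hold in the scaling $B=\rho T$ of [1] once $\rho$ is small enough.

**Corollary 1.** *Under Assumption 3, $\mathsf{Val}_0$ is positive if $\Lambda<\infty$ and identically zero otherwise. If $\Lambda<\infty$, then $\mathsf{Val}_\ell(h)=\Psi(h)$ for all $0<h\le\bar h$ and all $\ell\ge0$.*

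*Proof.* Combine Theorems 1–3, noting that $\bar h<I$. ∎

**Example 1.** Finiteness of $I$ is not sufficient. If $\varphi(\delta)$ is proportional to $\delta\,(2-\ln\delta)^2$, then $I<\infty$ but $\Lambda=\infty$.

**Remark 2.** An algorithm that does not know $h$ needs some cutoff. Take $\Phi(\delta)=\delta$, and let prices first alternate between $0$ and $h\in(0,1)$ until $\mathsf{OPT}=hB$. Prices may then stay at zero, so attaining $\Psi(h)$ requires expected degradation at least $B\Psi(h)/h-o(B)$ in this phase. If prices instead go on to alternate between $0$ and $1$ until $\mathsf{OPT}=B$, the algorithm falls short of $B\Psi(1)=B$ by a linear amount.

## V. Algorithms with forecasts

By Corollary 1, a forecast of fixed length has no worst-case value when $\Lambda<\infty$ and $h\le\bar h$. The remaining power laws behave differently.

**Theorem 4 (Value of a forecast).** *Let $\Phi(\delta)=\delta^\beta$ and consider price requests.*

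- *(a) If $\beta=2$, then $\mathsf{Val}_\ell(h)=0$ for all $h>0$ and every fixed $\ell$.*
- *(b) If $\beta>2$, then for each $h>0$ there is a deterministic algorithm with lookahead 1 that earns at least $(1-2/\beta)\,h\,(B-1)$ whenever $\mathsf{OPT}\ge hB$.*

Part (a) is proved in Appendix II and part (b) in Appendix III. The algorithm in (b) reverses the hysteresis policy: it buys as prices begin to rise and sells as they begin to fall. The table collects the values of $\mathsf{Val}_\ell(h)$.

| Stress exponent | No forecast | Fixed lookahead $\ell\ge1$ |
|---|---|---|
| $1\le\beta<2$, with $h\le\frac{2+\beta}{4\beta}$ | $\Psi(h)$ | $\Psi(h)$ |
| $\beta=2$ | $0$ | $0$ |
| $\beta>2$ | $0$ | at least $(1-2/\beta)h$ |

The lithium-ion cell model used in [3] has $\beta=2.03$, close to the critical case.

## VI. Conclusions

Carrying charge between rounds rules out a finite competitive ratio without forecasts. When $\Lambda<\infty$, an exact guarantee replaces it. For small $\mathsf{OPT}/B$, this guarantee is approximately $\mathsf{OPT}^2/(4IB)$, so the aging law affects it through one integral. The optimal guarantee above $\bar h$ remains open, as do the exact dependence on $B/T$ and the best constant in Theorem 4(b).

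## Appendix I. Proofs for the robust algorithm

### A. Proof of Lemma 1

The objective is the integral over $\delta$ of
$$
\sum_t\Big[p_t\big(e_{t-1}(\delta)-e_t(\delta)\big)-\mu\varphi(\delta)\big(e_{t-1}(\delta)-e_t(\delta)\big)^+\Big].
$$
This sum is the average, over $\theta\in(0,1)$, of the same sum for the binary path $\mathbf 1\{e_t(\delta)>\theta\}$. A binary path is a sequence of completed trades, possibly followed by an unsold purchase. So the sum is at most $V(\mu\varphi(\delta))$. Equality holds if every slice makes the optimal trades for its own fee. There are finitely many trading patterns, so this choice can be made measurably.

For price requests, the offline problem maximizes a bounded linear functional over a convex set subject to one convex constraint. Doing nothing is strictly feasible. Under these conditions the optimal value equals the Lagrangian dual value [16, §8.6], which gives the second claim. ∎

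### B. Standard facts on the play operator

Call a maximal run of upward moves of $z_t(w)$ a *rally*, ignoring rounds in which $z_t(w)$ does not move. Let $N(w)$ be the number of rallies.

**Lemma 3.** *For $w\in[0,1]$:*

- *(a) $\sum_t(z_t(w)-z_{t-1}(w))^+=V(w)$, and $N=-V'$ almost everywhere;*
- *(b) $(z_t(w)-z_{t-1}(w))^+=\int_w^1(\sigma_t(v)-\sigma_{t-1}(v))^+dv$.*

*Proof.* (a) Since $p_t-w\le z_t\le p_t$, every trade satisfies $p_j-p_i-w\le z_j-z_i$. Thus $V(w)$ is at most the stated sum.

Conversely, $z_0$ takes the largest possible value, so each rally is preceded by a downward move. At the last such move $z_i=p_i$, and at the last upward move of the rally $z_j=p_j-w$. These $N(w)$ trades attain the sum. They also show that $-N(w)$ is a subgradient of the convex function $V$ at $w$.

(b) Put $p_0=1$. If $p_t\ge p_{t-1}$, then $z_t(w)-z_{t-1}(w)=(p_t-w-z_{t-1}(w))^+$. This is nonnegative, nonincreasing in $w$, and zero at $w=1$. Hence $\sigma_t\ge\sigma_{t-1}$ almost everywhere, and the identity follows by integration.

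If $p_t<p_{t-1}$, the difference is $-(z_{t-1}(w)-p_t)^+$. This is nonpositive and nondecreasing in $w$, so both sides vanish. ∎

### C. Proof of Lemma 2

Part (a) follows from Lemma 3(a) and $K\ge1$.

For the other parts, let $d(v)$ be the length of the interval $\{\delta:w_\delta<v\}$. Almost everywhere,
$$
D'(v)=\frac1K\int_0^{d(v)}\frac{d\delta}{w_\delta}.\tag{2}
$$

*1) Revenue.* By (2), Fubini's theorem and $z_t(1)=0$,
$$
s_t=\int_0^1(1-\sigma_t(v))D'(v)\,dv=\frac1K\int_0^1\frac{1-w_\delta-z_t(w_\delta)}{w_\delta}\,d\delta .\tag{3}
$$
Define
$$
W_t=\frac1K\int_0^1\frac1{w_\delta}\int_{z_t(w_\delta)}^{1-w_\delta}a\,da\,d\delta\ \in[0,s_t].
$$
Then
$$
p_t(s_{t-1}-s_t)+W_t-W_{t-1}=\frac1K\int_0^1\frac1{w_\delta}\int_{z_{t-1}(w_\delta)}^{z_t(w_\delta)}(p_t-a)\,da\,d\delta .
$$
If $z$ moves up, then $p_t-a\ge w_\delta$ throughout the inner integral. If it moves down, then $a\ge z_t=p_t$, so the oriented inner integral is nonnegative. The right side is therefore at least $g_t$, which proves (b).

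*2) Degradation.* Substituting $\delta=D(v)$ in $c_t$, and applying Lemma 3(b) to $g_t$, gives
$$
c_t=\int_0^1\varphi(D(v))D'(v)\,(\sigma_t-\sigma_{t-1})^+dv,\qquad
g_t=\frac1K\int_0^1d(v)\,(\sigma_t-\sigma_{t-1})^+dv .
$$
It suffices to show that $\varphi(D(v))D'(v)\le\Lambda d/(\mu K)$ almost everywhere, where $d=d(v)$. If $d=0$, both sides vanish. Otherwise, (2) and the definition of $\Lambda$ give
$$
D'(v)\le\frac{\Lambda d}{\mu K\varphi(d)}.\tag{4}
$$
We claim that $D(v)\le d$. This is clear if $d=1$. If $0<d<1$, continuity of $\varphi$ gives $v=\mu\varphi(d)$. Convexity of $D$ and (4) then give $D(v)\le vD'(v)\le\Lambda d/K\le d$. Thus $\varphi(D(v))\le\varphi(d)$, and (4) proves (c). ∎

### D. Proof of Theorem 1

*1) A clearing price exists.* Let $\nu(p)=s_{t-1}-\sum_jq_{t,j}s_t^j(p)$. By (3), each $s_t^j$ is continuous, with $s_t^j(0)=1$ and $s_t^j(1)=0$. So $\nu(0)\le0\le\nu(1)$.

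Let $\mathcal U(p)$ be the image under $u_t$ of the solution set of (1) with $\mu=\hat\mu_t$. By Assumption 1, $\mathcal U(p)$ is a nonempty compact interval, and $\mathcal U$ has a compact graph. The sets $\{p:\nu(p)\le\max\mathcal U(p)\}$ and $\{p:\nu(p)\ge\min\mathcal U(p)\}$ are therefore closed, and they cover $[0,1]$. By Assumption 2, the first contains $0$ and the second contains $1$. They must intersect, so Step 3 has a solution.

Comparing $x_t$ with the action $0$ in (1) gives
$$
0\le\hat\mu_t\,b_t(x_t)\le y_t\le\bar f+1 .\tag{5}
$$
Hence $G_t$ is nondecreasing, with increments at most $\bar f+2$, and the sets $\mathcal J_t$ shrink.

Note that $B-B'=O(\sqrt{B\ln B})$. If $B'\le0$, the algorithm does nothing and the theorem holds for a suitable $C$. Assume from now on that $B'>0$, and let $\tau\le T$ be the last round with $\mathcal J_\tau\ne\emptyset$.

*2) The weights move little.* Put $q_0=q_1$ and $\Delta_t=\frac12\|q_t-q_{t-1}\|_1$. If $\mathcal J_t=\mathcal J_{t-1}$, then $q_{t,j}\le q_{t-1,j}(1+\eta g^j_{t-1})$, so $\Delta_t\le\eta\hat g_{t-1}$. There are at most $J$ rounds in which the set changes. Since $G_{\tau-1}<A_J\le B$,
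$$
\sum_{t\le\tau}\Delta_t\le\eta B+J .\tag{6}
$$

*3) Feasibility.* We have
$$
e_{t-1}-e_t=\sum_jq_{t,j}(e^j_{t-1}-e^j_t)+\sum_j(q_{t-1,j}-q_{t,j})\,e^j_{t-1}.\tag{7}
$$
The second sum has absolute value at most $\Delta_t$. Thus $c_t\le\sum_jq_{t,j}c_t^j+\Delta_t$. By Lemma 2(c), (5) and $\Lambda\ge1$,
$$
b_t(x_t)+c_t\le\frac{\Lambda}{\hat\mu_t}(G_t-G_{t-1})+\Delta_t .
$$
During the rounds with $\hat\mu_t=\mu_j$, the value of $G$ rises by at most $A_j-A_{j-1}+\bar f+2$. Also $A_j-A_{j-1}\le2B'\mu_j\bar\mu/(IJ)$. Summing over $j$ and using (6), total degradation is at most
$$
\frac{2\Lambda\bar\mu}{I}B'+\frac{\Lambda(\bar f+2)J(1+\ln J)}{\bar\mu}+\eta B+J=B .
$$

*4) Booked profit is realized.* Let $\hat W_t=\sum_jq_{t,j}W_t^j$. Equation (7) and Lemma 2(b) give
$$
p_tu_t(x_t)\ \ge\ \hat g_t+\sum_jq_{t,j}W^j_{t-1}-\hat W_t-\Delta_t\ \ge\ \hat g_t+\hat W_{t-1}-\hat W_t-2\Delta_t .
$$
Adding $y_t$ and summing over $t\le\tau$,
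$$
\mathsf{ALG}\ge G_\tau-1-2(\eta B+J).\tag{8}
$$

*5) Comparison with the optimum.* Let $h=\min\{\mathsf{OPT}/B,\bar h\}$ and $h_j=2\mu_j-\mu_j^2/I$, so that $\Psi(h_j)=\mu_j^2/I$. Choose the largest $j\in\{0,\dots,J\}$ with $h_j\le h$. The grid spacing gives $\Psi(h)\le\mu_j^2/I+\eta$. By (8), it remains to prove
$$
G_\tau\ge B\mu_j^2/I-O(\sqrt{B\ln B}).\tag{9}
$$
This is immediate if $G_\tau\ge A_j$, which includes the case $j=0$. Otherwise $j\in\mathcal J_t$ in every round, so $\tau=T$ and $\hat\mu_t\le\mu_j$ throughout.

Consider any feasible plan, with actions $x_t^*$. Optimality of $x_t$ in (1) gives
$$
f_t(x_t^*)-\mu_jb_t(x_t^*)-p_tu_t(x_t^*)\le f_t(x_t^*)-\hat\mu_tb_t(x_t^*)-p_tu_t(x_t^*)\le y_t .
$$
Sum over $t$ and apply Lemma 1 to the internal prices. With $K_j=I/\mu_j-1\ge1$, Lemma 2(a) yields
$$
\mathsf{OPT}\le\mu_jB+\sum_ty_t+Q(\mu_j)\le\mu_jB+K_j\sum_t(y_t+g_t^j).
$$
Therefore
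$$
\sum_t(y_t+g_t^j)\ge\frac{(h_j-\mu_j)B}{K_j}=\frac{B\mu_j^2}{I}.\tag{10}
$$

Finally, the total weight of the surviving policies grows by a factor of at most $1+\eta\hat g_t$ in round $t$. Hence $\prod_t(1+\eta g_t^j)\le J\exp(\eta\sum_t\hat g_t)$. Since $\ln(1+\eta g)\ge\eta(1-\eta)g$ for $g\in[0,1]$,
$$
\sum_t\hat g_t\ge(1-\eta)\sum_tg_t^j-\frac{\ln J}{\eta}.
$$
Together with (10) and $y_t\ge0$, this proves (9). ∎

## Appendix II. Proofs of the impossibility results

### A. The hard instance

Fix $r\in(0,1]$, $m>0$ and an integer $n\ge2$. Let $M=\lceil mB\rceil$ and $L=3n^2M$.

Let $\pi_0=0,\pi_1,\dots$ be simple random walk on $\{0,r/n,\dots,r\}$, reflected at both ends. A *round trip* consists of an ascent, from $0$ to the first visit to $r$, and a descent, from there to the next visit to $0$. Its expected length is $2n^2$. The walk is frozen at $0$ after $M$ round trips.

Present $\pi_0,\dots,\pi_L$ as price requests, repeating each in a block of $\max\{\ell,1\}$ rounds. Extend the last block to fill the horizon. Any $T\ge(L+1)\max\{\ell,1\}$ suffices.

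### B. The offline revenue

**Lemma 4.** *Let*
$$
H=\inf_{\mu>0}\Big\{\mu+mr\int_0^1\Big(\frac{r}{\mu\varphi(\delta)}-1\Big)^+d\delta\Big\}\in[0,\infty].
$$
*If $0<h<H$, then for every sufficiently large $n$ we have $\Pr(\mathsf{OPT}\ge hB)\to1$ as $B\to\infty$.*

*Proof.* Index the price levels by $0,\dots,n$. For $0\le i<i+k\le n$, we count upcrossings of $[i,i+k]$ in one round trip, using gambler's ruin probabilities.

In the ascent there is at least one upcrossing, and each is the last with probability $k/(n-i)$. The expected number is $(n-i)/k$. In the descent, the walk goes from $i$ to $i+k$ before reaching $0$ with probability $i/(i+k)$. The expected number is $i/k$. The total is $n/k$.

Take $w=(k-1)r/n$. Each upcrossing of $[i,i+k]$ forces $z_t(w)$ to cross the level interval $[i,i+1]$ upward. Sum over the $n-k+1$ values of $i$, and apply Lemma 3(a) and the law of large numbers. With probability tending to one, the walk finishes within $L$ steps and
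$$
V\Big(\frac{(k-1)r}{n}\Big)\ge\Big(1-\frac1n\Big)Mr\,\frac{n-k+1}{k}\qquad(k=1,\dots,n).\tag{11}
$$
The function $V$ is nonnegative and nonincreasing. Taking $k=\lceil n\xi\rceil+1$ therefore gives, for all $\xi\ge0$,
$$
V(r\xi)\ge Mr\,\kappa_n(\xi),\qquad \kappa_n(\xi)=\Big(1-\frac1n\Big)\frac{(1-\xi-1/n)^+}{\xi+2/n}.
$$
(If $k>n$, then $\kappa_n(\xi)=0$.) By Lemma 1, $\mathsf{OPT}/B\ge\inf_{\mu\ge0}H_n(\mu)$, where
$$
H_n(\mu)=\mu+mr\int_0^1\kappa_n\big(\mu\varphi(\delta)/r\big)\,d\delta .
$$
The functions $H_n$ are continuous. They increase to the expression defining $H$ for $\mu>0$, and to $+\infty$ at $\mu=0$. The sets $\{\mu\ge0:H_n(\mu)\le h\}$ are thus compact and nested, with empty intersection. So they are empty for large $n$. ∎

### C. The online revenue

**Lemma 5.** *Let $d\in(0,1]$. On the hard instance:*

- *(a) without lookahead, $\mathbb E[\mathsf{ALG}]\le rM$, and $\mathbb E[\mathsf{ALG}]\le rMd$ if $\Phi(d)\ge B/M$;*
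- *(b) with lookahead $\ell$ and $r=1$, $\mathbb E[\mathsf{ALG}]\le M+(1+2Ld)/n$ if $\Phi(d)\ge B/L$.*

*Proof.* Let $S_k$ be the SoC at the end of block $k$. Put $S_{-1}=0$ and $S_k=S_L$ for $k>L$. Since the walk is eventually zero,
$$
\mathsf{ALG}=\sum_{k\ge0}\pi_k(S_{k-1}-S_k)=\sum_{k\ge0}S_k(\pi_{k+1}-\pi_k).
$$
The terms are bounded and the duration of the walk is integrable, so expectations may be taken term by term.

We also use the following observation. If the SoC falls by $\theta$ between two times, the cycle degradation between them is at least $\Phi(\theta)$. Indeed, the net decreases of the fill levels lie in $[0,1]$ and integrate to at least $\theta$, and $\varphi$ is nondecreasing.

(a) Here $S_k$ depends only on $\pi_0,\dots,\pi_k$ and independent coins. Steps in an ascent have nonnegative conditional mean. Replacing $S_k$ by its running maximum within that ascent therefore cannot reduce the expected sum. Steps in a descent have nonpositive conditional mean, so the same holds for the running minimum.

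After these replacements, summation by parts bounds the contribution of an ascent by $r\max S_k$ and that of a descent by $-r\min S_k$. The extrema are taken over the indices at which the steps of that ascent or descent start. Hence
$$
\mathbb E[\mathsf{ALG}]\le r\,\mathbb E\sum_{i=1}^M\theta_i,\qquad
\theta_i=\Big(\max_{\text{ascent }i}S_k-\min_{\text{descent }i}S_k\Big)^+\le1 .
$$
This proves the first bound, without using the budget. The falls $\theta_i$ occur in disjoint time intervals, so $\sum_i\Phi(\theta_i)\le B$. Jensen's inequality then gives $\sum_i\theta_i\le Md$.

(b) Now $S_k$ depends only on $\pi_0,\dots,\pi_{k+1}$ and independent coins. We have
$$
\mathsf{ALG}\le\sum_{k=0}^L\pi_{k+1}(S_{k-1}-S_k)+\frac1n\sum_{k=0}^L|S_{k-1}-S_k| .
$$
The first sum is the revenue of the process that executes each trade one step late. That process needs no lookahead, so its expected revenue is at most $M$ by the argument in (a).

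The second sum is at most $1+2\sum_{k=1}^L(S_{k-1}-S_k)^+$. Since $\sum_{k=1}^L\Phi((S_{k-1}-S_k)^+)\le B$, Jensen's inequality bounds this by $1+2Ld$. ∎

### D. Completing the proofs

Suppose that, for fixed $r,m,n$, we have $\Pr(\mathsf{OPT}\ge hB)\to1$ and $\mathbb E[\mathsf{ALG}]\le aB+O(1)$ for every algorithm. Since $|\mathsf{ALG}|\le L+1=O(B)$, conditioning on $\mathsf{OPT}\ge hB$ changes the expectation by $o(B)$. Some fixed sequence with $\mathsf{OPT}\ge hB$ then has expected revenue at most $(a+o(1))B$. Thus $\mathsf{Val}_\ell(h)\le a$, and it remains to choose the parameters.

*1) Theorem 2.* Take $r=1$ and any $m\in(\Psi(h),I)$. Then
$$
H\ge\inf_{\mu>0}\{\mu+m(I/\mu-1)\}=2\sqrt{Im}-m>h .
$$
For large $n$, define $d_n$ by $\Phi(d_n)=1/(3n^2m)\ge B/L$. Lemma 5(b) gives
$$
\mathbb E[\mathsf{ALG}]\le(1+6nd_n)M+1 .\tag{12}
$$
By the Cauchy–Schwarz inequality,
$$
3m\,n^2d_n^2=\frac{d_n^2}{\Phi(d_n)}\le\int_0^{d_n}\frac{d\delta}{\varphi(\delta)} .
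$$
The right side tends to zero because $I<\infty$ and $d_n\to0$. Let $n\to\infty$ and then $m\downarrow\Psi(h)$. ∎

*2) Theorem 3.* We first show that
$$
R(d)=\frac{\Phi(d)}{d^2}\int_0^d\frac{d\delta}{\varphi(\delta)}
$$
is unbounded on $(0,1]$. If $I=\infty$, then $R(1)=\infty$. Otherwise the expression defining $\Lambda$ is bounded on $[1/2,1]$, so it is unbounded on $(0,1/2]$. On that interval it is at most $4R(2d)$, since $\Phi(2d)\ge d\varphi(d)$.

Given $\epsilon\in(0,1]$, choose $d$ with $2\epsilon\sqrt{R(d)}-\epsilon>h$. Take $m=1/\Phi(d)$ and $r=\epsilon\Phi(d)/d\le1$. Restricting the integral in $H$ to $[0,d]$ gives
$$
H\ge\inf_{\mu>0}\Big\{\mu+\frac{\epsilon^2R(d)}{\mu}-\epsilon\Big\}=2\epsilon\sqrt{R(d)}-\epsilon>h .
$$
Lemma 5(a) gives $\mathbb E[\mathsf{ALG}]\le rMd\le\epsilon B+1$. Let $\epsilon\downarrow0$. ∎

*3) Theorem 4(a).* Take $r=1$. Since $I=\infty$, we have $H=\infty$ for every $m>0$. Inequality (12) still holds, now with $nd_n=1/\sqrt{3m}$. Hence $\mathsf{Val}_\ell(h)\le m+2\sqrt{3m}$. Let $m\downarrow0$. ∎

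*4) Proposition 1.* Take $r=1$, $\ell=0$ and $m=1/(4n^2\rho)$. Then $M\ge T/(4n^2)$, and the instance fits in $T$ rounds when $T$ is large.

Let $\rho'=\min\{\rho,1\}$. The offline agent can make the optimal zero-fee trades using a fraction $\rho'$ of every slice. This costs at most $\rho$ of degradation per round. By (11) with $k=1$, $\mathbb E[\mathsf{OPT}]\ge(1-o(1))\rho'(n-1)M$, whereas $\mathbb E[\mathsf{ALG}]\le M$. Choosing $n$ with $\rho'(n-1)>\alpha$ makes the expectation of $\mathsf{OPT}-\alpha\,\mathsf{ALG}$ at least a positive multiple of $T$. ∎

## Appendix III. Proof of Theorem 4(b)

Set $\mu=h/\beta$ and $w_\delta=\mu\varphi(\delta)=h\delta^{\beta-1}$. Let $V_t$, $N_t$ and $Q_t$ denote $V$, $N$ and $Q(\mu)$ for the prices $p_1,\dots,p_t$, with $N_t(w)=0$ for $w>1$. Put
$$
C_t=\int_0^1\varphi(\delta)N_t(w_\delta)\,d\delta .
$$
Then $C_1=0$ and $C_{t+1}\le C_t+1$.

*1) The algorithm.* Let $\tau$ be the first round $t$ with $t=T$ or $C_{t+1}>B$. In a round $t<\tau$, slice $\delta$ is full if the most recent move of $z(w_\delta)$, up to and including round $t+1$, is upward. Otherwise it is empty. Slices with $w_\delta>1$ are never used. In round $\tau$ the algorithm sells everything and stops.

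This requires lookahead 1. Each slice follows a filter rule [17], executed one round early. A slice is discharged once for each rally that begins by round $\tau$, so total degradation is $C_\tau\le B$.

*2) Revenue.* Consider one rally of width $w$. The slice buys in the round $i$ just before the rally begins, at a price $p_i\le z_i+w$. It sells in the round $j$ just before the next downward move, or in round $\tau$, at a price $p_j\ge z_j$. Its profit is at least $z_j-z_i-w$. By Lemma 3(a),
$$
\mathsf{ALG}\ge\int_0^1\big[V_\tau(w_\delta)-w_\delta N_\tau(w_\delta)\big]d\delta=Q_\tau-\mu C_\tau .\tag{13}
$$

*3) Case $\tau<T$.* Integrate by parts, using $V_\tau'=-N_\tau$ and $\delta\,\partial_\delta w_\delta=(\beta-1)w_\delta$:
$$
Q_\tau=V_\tau(h)+(\beta-1)\int_0^1w_\delta N_\tau(w_\delta)\,d\delta\ge(\beta-1)\mu C_\tau .
$$
Since $C_\tau>B-1$, inequality (13) gives $\mathsf{ALG}\ge(\beta-2)\mu(B-1)=(1-2/\beta)h(B-1)$.

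*4) Case $\tau=T$.* Lemma 1 gives $Q_T\ge\mathsf{OPT}-\mu B\ge(h-\mu)B$. With $C_T\le B$, inequality (13) gives $\mathsf{ALG}\ge(h-2\mu)B=(1-2/\beta)hB$. ∎
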